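\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\begin{document}

\title{Vicious Walkers, Gaussian Ensembles, \\
and Dyson Brownian Motions without Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Katori and Tanemura on a
fixed number of Brownian particles conditioned not to meet up to
time $T$. As the initial positions tend to the origin, the positions
at time $T$ acquire the eigenvalue law of the Gaussian orthogonal
ensemble. If $T\to\infty$ first, they acquire that of the unitary
ensemble at every positive time, and the particles obey Dyson's
equations with $\beta=2$. The proof uses no reflection principle,
no determinant and no series expansion. It rests on two facts:
solutions of Dyson's equations driven by the same noise never move
apart, and a Brownian bridge run backwards is a Brownian bridge.
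The same argument covers particles with a wall and constructs both
processes from the origin.
\end{abstract}

\maketitle

Fisher's vicious walkers are independent random walkers on a line,
conditioned not to meet during a prescribed time \cite{Fis84}.
Katori and Tanemura \cite{KT} showed that their diffusion scaling
limit, started from the origin, has the eigenvalue statistics of the
Gaussian orthogonal ensemble (GOE) when the condition ends at the time
of observation. When the condition lasts forever, it has those of the
Gaussian unitary ensemble (GUE) and is Dyson's Brownian motion
\cite{Dys62}. Grabiner \cite{Gra99} had earlier obtained closely
related asymptotics, and had identified Dyson's process as a Doob
transform.

These proofs and their later versions \cite{KT2,KT3,KT4} start from
the reflection principle, which gives the Karlin--McGregor
determinant \cite{KM59}. The determinant vanishes as the starting
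points merge, and the work is to extract its leading term with an
integrable remainder. This is done by Schur functions or, in the
shortest versions known to us, by Taylor expansion or by quoting the
Harish-Chandra--Itzykson--Zuber (HCIZ) integral \cite{HC}. Dyson's
equations are then derived by the Doob transform, and convergence of
paths at the origin takes a further tightness argument. For other
cones a Bessel eigenfunction series replaces the determinant
\cite{Gar09}.

In this Letter we show that the Doob transform, which is needed for
Dyson's equations in any case, makes the other steps unnecessary.
Those equations contract distances. After one change of measure, the
contraction says that the survival density depends on a small
starting point only through the product of its coordinate
differences. Time reversal gives the same factor at the endpoint, and
this is the GOE weight. Conditioning on the future adds a second copy
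and gives the GUE weight.

The ingredients are known. Contraction is a standard consequence of
convexity of the potential, which C\'epa and L\'epingle \cite{CL97}
used to solve Dyson's equations from degenerate initial data. The
passage from a bridge to a motion with drift is Doob's \cite{Doo49}.
Biane, Bougerol and O'Connell \cite{BBO05} computed the survival
probability with drift by a Cameron--Martin limit, and Katori
\cite{Kat12} studied time inversion of noncolliding motions; both
works use the reflection formula. Our contribution is to combine the
ingredients, in Eqs.~(\ref{eqn:limit})--(\ref{eqn:Gbound}), so that
this formula is never needed.

We also treat walkers with a wall, for which no new calculation is
required.

Fix the number $n$ of particles and put
$$
W=\{x\in{\bf R}^n: x_1<\cdots<x_n\},\quad
h(x)=\prod_{j<k}(x_k-x_j).
$$
The degree of $h$ is $d=n(n-1)/2$, and $|x|$ is the Euclidean norm.
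Let $B$ be a standard Brownian motion in ${\bf R}^n$ with $B(0)=0$.
We write $P_x$ for the law of $x+B$, $w$ for the coordinate path, and
$\tau$ for its exit time from $W$.

Take $n$ independent simple symmetric random walks from even sites,
conditioned to stay strictly ordered for $LT$ steps. Interpolate
linearly, divide time by $L$ and space by $\sqrt L$, and let the
rescaled starting point tend to $x\in W$ as $L\to\infty$. The event
$\{\tau>T\}$ has positive $P_x$-probability. Its boundary is
$P_x$-null, since a Brownian path that touches a given hyperplane
before time $T$ crosses it at once, and is almost surely off it at
time $T$. By Donsker's theorem the conditioned walks therefore
converge to $P_x(\,\cdot\,|\tau>T)$. As in \cite{KT}, all other limits
are taken after this one.

For $x,y\in W$ let $f(t;y|x)$ be the density of
$P_x(w(t)\in dy,\tau>t)$, that is, the Dirichlet heat kernel of $W$.
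It equals $(2\pi t)^{-n/2}e^{-|y-x|^2/2t}$ times the probability that
the Brownian bridge from $x$ to $y$ of duration $t$ stays in $W$. Put
${\cal N}(t;x)=P_x(\tau>t)$. By the Markov property the conditioned
process has the transition density
\begin{equation}
g^T(s,x;t,y)=f(t-s;y|x)\,
\frac{{\cal N}(T-t;y)}{{\cal N}(T-s;x)}
\label{eqn:g}
\end{equation}
for $0\le s<t\le T$. Define
\begin{align}
p(s,x;t,y)&=f(t-s;y|x)\,h(y)/h(x),\label{eqn:p}\\
\rho_1(t;y)&=c\,t^{-(n+d)/2}\,h(y)\,e^{-|y|^2/2t},\nonumber\\
\rho_2(t;y)&=c'\,t^{-(n+2d)/2}\,h(y)^2\,e^{-|y|^2/2t},\nonumber
\end{align}
where $c$ and $c'$ make $\rho_1$ and $\rho_2$ probability densities on
$W$. Then $\rho_1(1;\cdot)$ and $\rho_2(1/2;\cdot)$ are the classical
densities of the ordered eigenvalues in the GOE and the GUE, with
matrix weights $e^{-{\rm Tr}A^2/2}$ and $e^{-{\rm Tr}H^2}$
\cite{Meh91,Rem1}. Finally let $a=\nabla\log h$, so that
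$a_k(x)=\sum_{j\ne k}1/(x_k-x_j)$.

\medskip
{\bf Theorem.} {\it Let $x,y\in W$ and $0\le s<t$. The limit $x\to0$
may be taken in any manner within $W$.}

(A) {\it As $x\to0$, $g^t(0,x;t,y)\to\rho_1(t;y)$.}

(B) {\it As $T\to\infty$, $g^T(s,x;t,y)\to p(s,x;t,y)$. As $x\to0$,
$p(0,x;t,y)\to\rho_2(t;y)$.}

(C) {\it Almost surely, Dyson's equations
\begin{equation}
X(t)=x+B(t)+\int_0^t a(X(u))\,du
\label{eqn:sde}
\end{equation}
have a unique solution $X^x$ in $W$ for all time. It is a Markov
process with transition density $p$, and $v(t,x)=p(0,x;t,y)$ solves}
\begin{equation}
\partial_t v=\tfrac12\Delta v+a\cdot\nabla v .
\label{eqn:diff}
\end{equation}
{\it The limits in} (A) {\it and} (B) {\it hold for every $y$ and in
$L^1(W)$.}
\medskip

Parts (A) and (B) follow from one estimate. For all $t>0$ and
$x,y\in W$,
\begin{equation}
e^{-\frac{(|x|+|y|)^2}{2t}}\le
\frac{t^{d+n/2}f(t;y|x)}{c'\,h(x)h(y)}
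\le e^{-\frac{(|x|-|y|)^2}{2t}}.
\label{eqn:key}
\end{equation}
The estimate itself is not new, as it follows from the
Karlin--McGregor and HCIZ formulas together. We first draw its
consequences, and then prove (C) and (\ref{eqn:key}) independently
of them.

Integrate the bounds on $f$ over $y=\sqrt t\,z$. With $r=|x|/\sqrt t$,
the ratio $t^{d/2}{\cal N}(t;x)/(c'h(x))$ lies between the two
integrals $\int_W h(z)e^{-(|z|\pm r)^2/2}dz$. Both tend to $1/c$ as
$r\to0$, by dominated convergence. Hence
\begin{equation}
{\cal N}(t;x)\sim\frac{c'}{c}\,t^{-d/2}h(x)
\quad\text{as } |x|/\sqrt t\to0 .
\label{eqn:N}
\end{equation}

{\it Case} (A) $T=t$.
By (\ref{eqn:key}),
\begin{equation}
\lim_{x\to0}\frac{f(t;y|x)}{h(x)}
=c'\,t^{-d-n/2}h(y)e^{-|y|^2/2t}.
\label{eqn:f0}
\end{equation}
Since $g^t(0,x;t,y)=f(t;y|x)/{\cal N}(t;x)$, Eqs.~(\ref{eqn:N}) and
(\ref{eqn:f0}) give the limit $\rho_1(t;y)$. At $t=1$ this is the GOE
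law.

{\it Case} (B) $T\to\infty$.
By (\ref{eqn:N}) the fraction in (\ref{eqn:g}) tends to $h(y)/h(x)$,
so $g^T\to p$. Multiplying (\ref{eqn:f0}) by $h(y)$ gives
$p(0,x;t,y)\to\rho_2(t;y)$. At $t=1/2$ this is the GUE law.

In both cases probability densities converge pointwise to a
probability density (for $p$ this is part of (C)). Scheff\'e's lemma
gives convergence in $L^1$.

For any $T\ge t$, the same two equations yield the many-particle form
of Imhof's relation \cite{Imh84,Rem2},
\begin{equation}
\lim_{x\to0}\frac{g^T(0,x;t,y)}{p(0,x;t,y)}
=\frac{c}{c'}\,T^{d/2}\,\frac{{\cal N}(T-t;y)}{h(y)} .
\label{eqn:imhof}
\end{equation}

{\it Dyson's equations.}
We prove (C) by the usual Doob transform. The polynomial $h$ is odd
under the reflection in each of the $d$ hyperplanes on which it
vanishes. So is $\Delta h$, which thus vanishes on all of them and is
divisible by $h$. Its degree is less than $d$, so $\Delta h=0$.
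Consequently $\Delta(hv)=h(\Delta v+2a\cdot\nabla v)$, and
(\ref{eqn:diff}) is the heat equation for $hv=h(y)f$.

As $h$ is a harmonic polynomial vanishing on $\partial W$,
$$
D(t)=\frac{h(w(t\wedge\tau))}{h(x)}
={\bf 1}_{\{\tau>t\}}\frac{h(w(t))}{h(x)}
$$
is a continuous nonnegative $P_x$-martingale of mean one. Fix $t$ and
let $Q=D(t)P_x$. Under $Q$ the path stays in $W$ on $[0,t]$, and
before $\tau$ we have $d\langle w,D\rangle/D=a(w)\,du$. Girsanov's
theorem for an absolutely continuous change of measure
(\cite{RY99}, Chap.~VIII, Sec.~1) shows that
$w(u)-x-\int_0^u a(w(r))dr$ is a $Q$-Brownian motion on $[0,t]$.

For each continuous path $B$, (\ref{eqn:sde}) is an ordinary
differential equation for $X-B$, and $a$ is smooth in $W$. It has a
unique maximal solution $X^x$ in $W$, which is a measurable,
nonanticipating function of $B$. Under $Q$, the path $w$ is this
function of a Brownian motion. So, for any Brownian motion $B$ and any
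$t$, the solution almost surely exists on $[0,t]$ and has law $Q$
there. That is,
\begin{equation}
h(x)\,E\,\Psi(X^x)=E_x[\Psi(w)\,h(w(t));\tau>t]
\label{eqn:doob}
\end{equation}
for measurable functionals $\Psi\ge0$ of the path on $[0,t]$. By the
Markov property of $w$, the process $X^x$ is Markov with transition
density $p$. This proves (C).

Now drive $X=X^x$ and $X'=X^{x'}$ by the same $B$, which cancels from
their difference. The function $\log h$ is a sum of logarithms of
linear forms, hence concave on the convex set $W$. Therefore
$$
\frac{d}{dt}|X-X'|^2=2(X-X')\cdot(a(X)-a(X'))\le0,
$$
and
\begin{equation}
|X^x(t)-X^{x'}(t)|\le|x-x'|\quad\text{for all }t\ge0 .
\label{eqn:contract}
\end{equation}

{\it Proof of} (\ref{eqn:key}).
For $x,y\in W$ let $K(x,y)$ be the probability that
$Z(s)=x+sy+B(s)$ stays in $W$ for all $s\ge0$, and put
$$
G(x,y)=\frac{e^{x\cdot y}K(x,y)}{h(x)h(y)} .
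$$
Comparison of means and covariances shows that
$$
u\mapsto\Big(1-\frac ut\Big)\Big(x+\frac{sy}{t}+B(s)\Big),
\qquad s=\frac{tu}{t-u},
$$
for $0\le u<t$, is the Brownian bridge from $x$ to $y$ of duration
$t$. Since $W$ is a cone, the bridge stays in $W$ with probability
$K(x,y/t)$. Thus
\begin{equation}
f(t;y|x)=\frac{h(x)h(y)}{(2\pi)^{n/2}\,t^{d+n/2}}\,
e^{-\frac{|x|^2+|y|^2}{2t}}\,G(x,y/t).
\label{eqn:fG}
\end{equation}
Reversing the bridge of duration $1$ shows that $K$ is symmetric, so
$G(x,y)=G(y,x)$.

By the Cameron--Martin formula, the law of $Z$ on $[0,s]$ has density
$e^{y\cdot(w(s)-x)-s|y|^2/2}$ with respect to $P_x$. With
(\ref{eqn:doob}) and the homogeneity of $h$, this gives
\begin{align*}
&E[\,h(Z(s)/s);\ Z([0,s])\subset W\,]\\
&\qquad=s^{-d}e^{-x\cdot y-s|y|^2/2}\,h(x)\,E\,e^{y\cdot X^x(s)}.
\end{align*}
Let $s\to\infty$. The Gaussian vector $Z(s)/s$ tends to $y$ in every
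$L^q$, $q<\infty$, so $h(Z(s)/s)\to h(y)$ in $L^1$. The events on the
left decrease to one of probability $K(x,y)$. The left side therefore
tends to $h(y)K(x,y)$, which means that
\begin{equation}
G(x,y)=\lim_{s\to\infty}
\frac{E\,e^{y\cdot X^x(s)}}{s^d\,e^{s|y|^2/2}\,h(y)^2}.
\label{eqn:limit}
\end{equation}
On the right, $x$ enters only through $X^x(s)$. Hence
(\ref{eqn:contract}) gives
\begin{equation}
G(x,y)\le e^{|x-x'||y|}\,G(x',y)
\label{eqn:lip}
\end{equation}
for all $x,x',y\in W$. By symmetry we may move the second argument in
the same way, and so
$$
e^{-\delta}G(x',y')\le G(x,y)\le e^{\delta}G(x',y'),
$$
where $\delta=|x-x'||y|+|x'||y-y'|$. Fix a sequence
$(x',y')\to(0,0)$ in $W\times W$ along which $G(x',y')$ has a limit
$\kappa\in[0,\infty]$. Then, for all $x,y\in W$,
\begin{equation}
\kappa\,e^{-|x||y|}\le G(x,y)\le\kappa\,e^{|x||y|},
\label{eqn:Gbound}
\end{equation}
and in particular $\kappa<\infty$.

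To find $\kappa$, insert (\ref{eqn:fG}) and (\ref{eqn:Gbound}) in
$\int_W p(0,x;1,y)dy=1$. The number $1$ lies between the two values
$$
\kappa(2\pi)^{-n/2}\int_W h(y)^2e^{-(|y|\pm|x|)^2/2}dy ,
$$
and $x\to0$ gives $\kappa=(2\pi)^{n/2}c'$. Now (\ref{eqn:fG}) and
(\ref{eqn:Gbound}) are exactly (\ref{eqn:key}), and the theorem is
proved.

{\it Convergence of paths.}
The theorem concerns densities, but the corresponding statements for
paths (compare \cite{KT3}) now follow with no tightness estimate. On
$[0,t]$ the law $P_x(\,\cdot\,|\tau>T)$ has $P_x$-density
${\bf 1}_{\{\tau>t\}}{\cal N}(T-t;w(t))/{\cal N}(T;x)$. By
(\ref{eqn:N}) this tends to $D(t)$ as $T\to\infty$. By Scheff\'e's
lemma the law converges to that of $X^x$ on $[0,t]$ in total
variation.

By (\ref{eqn:contract}) the paths $X^x$ are uniformly Cauchy along a
sequence $x\to0$. For each $x\in W$ their limit $X^0$ satisfies
$$
\sup_{t\ge0}|X^x(t)-X^0(t)|\le|x|\quad\text{a.s.},
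$$
and $X^0(t)$ has density $\rho_2(t;\cdot)$ by (B). For $s>0$ the point
$X^0(s)$ thus lies in $W$, and it is independent of the later
increments of $B$. The solution of Dyson's equations started there at
time $s$ stays within $|x|$ of $X^x$ by (\ref{eqn:contract}), so it is
$X^0$. Moreover $E|a(X^0(u))|=Cu^{-1/2}$ by scaling, with $C<\infty$
because $h^2|a|=h|\nabla h|$. The drift is therefore integrable at
time $0$. Letting $s\to0$, we find that $X^0$ solves (\ref{eqn:sde})
with $x=0$ and lies in $W$ at all positive times.

For finite $T$, (\ref{eqn:doob}) gives
$E_x[\Psi|\tau>T]=E[\Psi(X^x)M_x]$, where
$$
M_x=\frac{h(x)}{{\cal N}(T;x)\,h(X^x(T))}
\to M_0=\frac{c\,T^{d/2}}{c'\,h(X^0(T))}
$$
almost surely along any sequence $x\to0$. We have $EM_x=1$ and
$EM_0=\int_W\rho_1(T;y)dy=1$, so $M_x\to M_0$ in $L^1$. Taking $\Psi$
bounded and continuous, we see that $P_x(\,\cdot\,|\tau>T)$ converges
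weakly on $C([0,T];{\bf R}^n)$ to the law of $X^0$ weighted by $M_0$.

{\it Walkers with a wall.}
Suppose that the walkers must also remain nonnegative. After a shift
by one lattice unit, which disappears in the scaling limit, this
confines them to $W^+=\{0<x_1<\cdots<x_n\}$. Put
$$
h^+(x)=\prod_j x_j\prod_{j<k}(x_k^2-x_j^2),\qquad d^+=n^2 .
$$
We have used only the following properties of $W$ and $h$. The set $W$
is an open convex cone. The polynomial $h$ vanishes on $\partial W$
and is a product of $d$ nonproportional linear forms, each positive on
$W$. It is odd under the reflection in the zero set of each form. The
pair $W^+,h^+$ has these properties, with the forms $x_j$ and
$x_k\pm x_j$. So the theorem, Eqs.~(\ref{eqn:key})--(\ref{eqn:imhof})
and the statements on paths all hold with $W^+,h^+,d^+$ and the
corresponding normalizing constants. The survival probability decays
as $t^{-n^2/2}$, and the drift is
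$$
a_k^+(x)=\frac1{x_k}+\sum_{j\ne k}\frac{2x_k}{x_k^2-x_j^2}.
$$

In case (A) the limit density at $t=1$ is proportional to
$h^+(y)e^{-|y|^2/2}$. This is the law of the positive eigenvalues in
the chiral GOE built on a real $(n+1)\times n$ block. In case (B) the
limit density at $t=1/2$ is proportional to $h^+(y)^2e^{-|y|^2}$. This
is the chiral GUE weight
$e^{-|y|^2}\prod_j y_j^{2\nu+1}\prod_{j<k}(y_k^2-y_j^2)^2$ at
$\nu=1/2$. Rectangular blocks give only integer $\nu$, so the
identification suggested in \cite{KT} holds in this sense only; the
matrix ensemble with this eigenvalue law is class $C$ of Altland and
Zirnbauer. See \cite{KTNK03} for these ensembles.

In summary, the GOE and GUE limits of nonintersecting Brownian motions,
and their analogues with a wall, follow from the contraction property
of Dyson's equations and the reversibility of the Brownian bridge. The
first fixes the dependence on the starting point, and the second
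transfers it to the endpoint. No closed formula for the survival
density is required.

\begin{thebibliography}{99}
\bibitem{Rem1}
The normalizing constants of these ensembles are
$1/c=2^{n/2}\prod_{j=1}^n\Gamma(j/2)$ and
$1/c'=(2\pi)^{n/2}\prod_{j=1}^n\Gamma(j)$ \cite{Meh91}, so $c$ and
$c'$ are the $c_n$ and $c_n'$ of \cite{KT}. The proof does not use
these values.
\bibitem{Rem2}
In \cite{KT} the factor $T^{d/2}$ is printed as $T^{-d/2}t^d$, which
has the same value at $t=T$. The form proved here agrees with
Eq.~(26) of \cite{KT2}.
\end{thebibliography}

\end{document}
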